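# Optimal Arm Allocation in Spectral Bandits Is as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with a graph smoothness constraint, the sample complexity of best-arm identification and the optimal sampling proportions are given by a max-min problem, which Kocák and Garivier solve by mirror ascent. We show how far this computation can be improved. Every linear program is encoded by a spectral bandit of linear size, so a high-accuracy allocation algorithm is a general linear programming solver of the same speed. Under the $k$-Cycle Hypothesis, computing the sample complexity to high accuracy takes essentially quadratic time on sparse graphs. Approximating the optimal proportions within $0.2$ is P-hard. Finally, we construct a $K$-armed problem in which the optimal share of one arm swings between $1\%$ and $49\%$ of the budget $2^{\Omega(K)}$ times while the smoothness parameter grows by $2\%$. All our signals take at most three distinct values.

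## 1 Introduction

We consider $K$ arms placed at the vertices of a known graph $G$ with edge weights $w_{ab}\ge0$. Pulling arm $a$ returns a Gaussian reward with mean $\mu_a$ and variance 1. The signal $\mu$ has a unique best arm $\star$ and is known to be smooth:
$$S_G(\mu)\triangleq\sum_{\{a,b\}}w_{ab}(\mu_a-\mu_b)^2\le R .$$
A learner pulls arms sequentially and must name $\star$ with error probability at most $\delta$. Kocák and Garivier [2020] show that this takes at least $T_R^*(\mu)\,\mathrm{kl}(\delta,1-\delta)$ pulls on average, where
$$T_R^*(\mu)^{-1}=f^*\triangleq\max_{\omega\in\Delta_K}f(\omega),\qquad f(\omega)\triangleq\inf_{\lambda\in\mathcal A_R}\sum_a\omega_a\frac{(\mu_a-\lambda_a)^2}{2}.\tag{1}$$
Here $\Delta_K$ is the simplex, and $\mathcal A_R$ is the set of *alternatives*: the vectors $\lambda$ with $S_G(\lambda)\le R$ and $\lambda_a\ge\lambda_\star$ for some challenger $a\ne\star$. A maximizer in (1) is an *optimal allocation*. Their strategy SpectralTaS recomputes one at every round.

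Without the constraint, the optimal allocation comes from one scalar equation [Garivier and Kaufmann, 2016]. With it, Kocák and Garivier use mirror ascent, whose error after $t$ steps is of order $\sqrt{\log K/t}$. Each step computes a best response by solving Laplacian-type linear systems for each of the $K-1$ challengers. Other work also treats such problems iteratively [Degenne et al., 2019; Kocák and Garivier, 2021; Wang et al., 2021], or avoids them at the expense of exact optimality [Thaker et al., 2022]. Linear convergence is possible, since the centre-of-gravity method needs $O(K\log(1/\varepsilon))$ best responses [Bubeck, 2015, Theorem 2.1], but it is expensive.

One could hope for much more. Laplacian systems are solved to high accuracy in almost linear time [Spielman and Teng, 2004], and so are minimum-cost flows [Chen et al., 2022]. This suggests looking for a similar solver for (1), for a direct description like the scalar equation, or for a way to follow the solution as $R$ decreases from infinity. We give obstacles to all three. We know of no earlier computational lower bound for (1).

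The closest results concern other problems. Ding et al. [2022] encode linear programs in two-commodity flows of nearly linear size. Trevisan and Xhafa [1998] prove that linear programming with nonnegative data is P-complete. Gärtner et al. [2012] and Mairal and Yu [2012] construct exponentially long regularization paths for support vector machines and the Lasso. Our main task is to find such programs inside (1), which offers only one quadratic constraint with nonnegative weights, and in which every auxiliary arm can be sampled and can become a challenger.

### 1.1 Our Contributions

**Contribution 1:** an embedding theorem. The solution of any hinge-loss program with nonnegative coefficients appears, to any desired accuracy, as the optimal allocation of a spectral bandit of linear size (Theorem 1).

**Contribution 2:** lower bounds on running time. Solving (1) to inverse polynomial accuracy is as hard as linear programming (Theorem 4). Under the $k$-Cycle Hypothesis, computing its value takes time $K^{2-o(1)}$ on graphs with $O(K)$ edges (Theorem 5).

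**Contribution 3:** optimal allocations evaluate Boolean circuits whose input is written in the digits of $R$ (Theorem 6). This gives P-hardness and an unconditional example with exponentially many large oscillations.

These results concern the maximizer of (1) and high-accuracy values. They do not rule out fast algorithms that lose a fixed percentage in sample complexity.

### 1.2 Assumptions

Inputs are rational. An allocation is *$\varepsilon$-optimal* if $f(\omega)\ge(1-\varepsilon)f^*$. A number $\hat f$ is an *$\varepsilon$-estimate* if $|\hat f-f^*|\le\varepsilon f^*$. The notation $\tilde O$ hides factors polynomial in the logarithms of the problem size and of the inverse accuracy, and in the bit length of the input numbers. We write $t_+=\max(t,0)$, $B_i$ for row $i$ of a matrix $B$, and $\|\cdot\|$ for the Euclidean or operator norm.

### 1.3 Paper Structure

Section 2 proves the embedding theorem. Section 3 derives the lower bounds on running time. Section 4 studies the dependence of the allocation on $R$.

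## 2 Sample Complexity and Hinge-Loss Programs

Let $m\ge4$, and let $B$ be a nonnegative $m\times n$ matrix with row sums at most 1. Let $D=\mathrm{diag}(d_1,\dots,d_n)$ and $c\in\mathbb R^m$ satisfy
$$0<d_j\le\frac1{4m},\qquad |c_i|\le\frac1{4m}.\tag{2}$$
For $s\in[1/2,1]$ and $v\in\mathbb R^n$, define
$$\Phi_s(v)\triangleq\frac12v^\top Dv+\frac sm\sum_{i=1}^m(c_i-B_iDv)_+,\qquad \Phi_s^*\triangleq\min_v\Phi_s(v).\tag{3}$$
Condition (2) can always be met by multiplying $\Phi_s$ by a small constant, which rescales $D$ and $c$ and leaves $B$ unchanged.

**Theorem 1.** *Let $0<\theta\le1/10$ and $\varepsilon=\theta^4$. Let $N$ be $m+n$ plus the number of nonzero entries of $B$. In $O(N)$ arithmetic operations one can build a connected graph $G$ with $3m+n+2$ arms and $O(N)$ edges, and a three-valued signal $\mu$, such that the following holds for every $s\in[1/2,1]$ and $R=S_G(\mu)/s^2$.*

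1. *Every $\varepsilon$-optimal allocation has $|\omega_\star-1/2|\le3\theta$, and $v=(\omega_1,\dots,\omega_n)/(1-\omega_\star)$ satisfies $\Phi_s(v)\le\Phi_s^*+37\theta$.*
2. *Every $\varepsilon$-estimate gives $\Phi_s^*$ within $37\theta$, in $O(1)$ operations.*

**Remark.** The choice $s=1$ gives $R=S_G(\mu)$, so the theorem covers the case where the smoothness is known exactly.

The proof has three steps.

**Step 1:** when the suboptimal arms are strongly tied together, (1) reduces to a smallest enclosing ball problem with a linear penalty.

**Step 2:** we build a graph with one arm for each hinge and one for each variable of (3).

**Step 3:** the learner can weaken a challenger by pulling it, at a price set by its slightly raised mean. These pulls act as slack variables and produce the hinges, as in the soft enclosing balls of Tax and Duin [2004].

### 2.1 Best Response - Rigid Setting

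Let $G$ consist of a graph $H$ on $V=[K]\setminus\{\star\}$ and one edge of weight $w$ from $\star$ to a *hub* $o\in V$. Assume that $\mu_\star=1$, $\mu_o=0$, $\mu\ge0$, and $S_G(\mu)\le R=r^2$ with $0<r\le1/4$. Assume also that
$$(\varphi_a-\varphi_o)^2\le S_H(\varphi)\quad\text{for all }\varphi\in\mathbb R^V,\ a\in V.\tag{4}$$
For a probability vector $x$ on $V$, define
$$\rho(x)\triangleq\max_{a\in V}\ \max_{\varphi_o=0,\ S_H(\varphi)\le1}\big(\varphi_a-\langle x,\varphi\rangle\big),\qquad \Psi(x)\triangleq\rho(x)+\frac{\langle x,\mu\rangle}{r},$$
and let $\Psi^*=\min_x\Psi(x)$.

**Lemma 2.** *Let $\varepsilon\le r^2$. If $\omega$ is $\varepsilon$-optimal, then $|\omega_\star-1/2|\le\sqrt{3r}$ and $x=\omega_V/(1-\omega_\star)$ satisfies $\Psi(x)\le\Psi^*+15r$. If $\hat f$ is an $\varepsilon$-estimate, then $(1-8\hat f)/(2r)$ is within $15r$ of $\Psi^*$.*

*Proof.* The assumptions give $w\le r^2$, $0\le\mu_a\le r$ on $V$, $0\le\rho\le2$ and $0\le\Psi\le3$. Write any allocation as $\omega_\star=\beta$, $\omega_V=(1-\beta)x$. We first show that
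$$0\le 2f(\omega)-\beta(1-\beta)\big(1-r\Psi(x)\big)^2\le5r^2.\tag{5}$$
The set $\mathcal A_R$ is invariant under adding a constant to $\lambda$. Minimizing over that constant gives, with $h=\mu-\lambda$,
$$2f(\omega)=\inf_{\lambda\in\mathcal A_R}\Big[\beta(1-\beta)\big(h_\star-\langle x,h\rangle\big)^2+(1-\beta)\mathrm{Var}_x(h)\Big].\tag{6}$$
Every alternative has $\lambda_\star-\langle x,\lambda\rangle\le r\rho(x)$, so $h_\star-\langle x,h\rangle\ge1-r\Psi(x)>0$. This proves the lower bound in (5).

For the upper bound, take $a$ and $\varphi$ attaining $\rho(x)$. Set $\lambda=(r-r^3)\varphi$ on $V$ and $\lambda_\star=\lambda_a$. By (4), $S_G(\lambda)\le(r-r^3)^2(1+r^2)\le r^2$, so $\lambda$ is an alternative. On $V$ we have $|h|\le2r$, so the variance in (6) is at most $4r^2$. Moreover $h_\star-\langle x,h\rangle=1-r\Psi(x)+r^3\rho(x)$, and the last term increases (6) by at most $r^3+r^6\le r^2$. This proves (5).

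It follows that
$$8f(\omega)\le1-2r\Psi(x)+29r^2,\qquad 1-2r\Psi^*\le8f^*\le1-2r\Psi^*+29r^2,$$
where the lower bound on $f^*$ uses $\beta=1/2$. The constant alternative $1/2$ shows that $8f^*\le1$. A relative error $\varepsilon$ therefore changes $8f^*$ by at most $r^2$, which gives both claims about $\Psi$. Note that $f^*>0$, while $f(\omega)=0$ if $\beta=1$, so $x$ is well defined.

Finally, for an $\varepsilon$-optimal $\omega$, (5) gives
$$1-6r-r^2\le8f(\omega)\le1-(2\beta-1)^2+20r^2 .$$
Hence $(2\beta-1)^2\le12r$. ∎

### 2.2 Construction of the Graph

Append $2m$ zero rows to $B$ and $2m$ zero entries to $c$, and call these rows *null*. Let $I$ be the set of all $3m$ rows, let $J=[n]$ be the set of columns, and let $V$ be the disjoint union of $\{o\}$, $I$ and $J$.

Join $a\in I$ to $j\in J$ with weight $B_{aj}$. Then join every row and column to the hub, choosing the weights so that the weighted degrees are
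$$\deg(j)=\frac1{\theta d_j},\qquad \deg(a)=1+\theta\big(1-2c_a+B_aDB_a^\top\big).$$
By (2), $\deg(j)>m$ and $1<\deg(a)\le1+2\theta$, so all hub weights are positive. This defines $H$.

Set $\mu_\star=1$, $\mu_a=\theta^2/m$ on $I$, and $\mu=0$ on $J\cup\{o\}$. Then
$$S_H(\mu)=\frac{\theta^4}{m^2}\sum_{a\in I}\deg(a)\le\frac{3(1+2\theta)}m\,\theta^4<\theta^4 .$$
Join $\star$ to the hub with weight $\theta^4-S_H(\mu)$, so that $S_G(\mu)=\theta^4$. For $R=\theta^4/s^2$ we have $\theta^2\le r\le2\theta^2$. Writing $y=x_I$, $v=x_J$ and $\kappa=s/m$, we get
$$\Psi(x)=\rho(x)+\kappa\|y\|_1 .\tag{7}$$

Let $E=\mathrm{diag}(1-2c_a+B_aDB_a^\top)-BDB^\top$. The positive semidefinite matrix $BDB^\top$ has trace at most $1/4$, so $0\preceq E\preceq2\,\mathrm{Id}$. Also $E_{aa}=1-2c_a$. For $\varphi_o=0$, completing the square gives
$$S_H(\varphi)=\varphi_I^\top(\mathrm{Id}+\theta E)\varphi_I+\psi^\top(\theta D)^{-1}\psi,\qquad \psi=\varphi_J-\theta DB^\top\varphi_I .\tag{8}$$
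Put $Q=(\mathrm{Id}+\theta E)^{-1}\preceq\mathrm{Id}$. Since $\langle z,\varphi\rangle=\langle z_I+\theta BDz_J,\varphi_I\rangle+\langle z_J,\psi\rangle$, we obtain
$$\max_{\varphi_o=0,\ S_H(\varphi)\le1}\langle z,\varphi\rangle^2=(z_I+\theta BDz_J)^\top Q\,(z_I+\theta BDz_J)+\theta z_J^\top Dz_J .\tag{9}$$
For a basis vector $z=e_a$, this is at most 1 if $a\in I$ and at most $\theta^2+\theta$ if $a\in J$. Thus (4) holds and Lemma 2 applies.

### 2.3 Properties of the Limit Problem

**Lemma 3.** *Every probability vector $x$ on $V$ satisfies*
$$\Psi(x)\ge1-\theta/2+\theta\Phi_s(x_J)-\theta^2 .$$
*Moreover, $\Psi^*\le1-\theta/2+\theta\Phi_s^*+6\theta^2$.*

*Proof. Lower bound.* Fix $a\in I$, and take $\varphi_o=0$, $\varphi_I=e_a$ and $\varphi_J=\theta D(B_a^\top-v)$. By (8), $S_H(\varphi)=1+\theta\sigma$, where $\sigma=1-2c_a+v^\top Dv\in[0,2]$. Also,
$$\ell\triangleq\varphi_a-\langle x,\varphi\rangle=1-y_a-\theta B_aDv+\theta v^\top Dv\le1+\theta .$$
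Since $(1+\theta\sigma)^{-1/2}\ge1-\theta\sigma/2\ge0$, we have
$$\rho(x)\ge\frac{\ell_+}{\sqrt{1+\theta\sigma}}\ge\ell\Big(1-\frac{\theta\sigma}2\Big)\ge\ell-\frac{\theta\sigma}2-\theta^2 .$$
Substituting $\ell$ and $\sigma$ gives
$$\rho(x)\ge1-\frac\theta2+\theta\Big(\frac12v^\top Dv+c_a-B_aDv\Big)-y_a-\theta^2 .\tag{10}$$

Give mass $q_a=\kappa$ to each row with $c_a>B_aDv$. These rows are not null, so their total mass is at most $\kappa m\le1$. Spread the remaining mass evenly on the null rows, each of which receives at most $1/(2m)\le\kappa$. Then
$$\sum_aq_a(c_a-B_aDv)=\kappa\sum_a(c_a-B_aDv)_+,\qquad \sum_aq_ay_a\le\kappa\|y\|_1 .$$
Averaging (10) over $q$ and using (7) proves the first claim.

*Upper bound.* The optimality condition for (3) says that its minimizer $v^*$ is $\kappa$ times a combination of the $m$ original rows of $B$, with coefficients in $[0,1]$. Hence $v^*\ge0$ and $\|v^*\|_1\le1$. Let $v=(1-\theta)v^*$. By convexity, $\Phi_s(v)\le\Phi_s^*+\theta\Phi_s(0)\le\Phi_s^*+\theta$.

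Let $y=\theta(c-BDv)_+$, which has mass at most $\theta/4$. Define $x$ by $x_I=y$ and $x_J=v$, with the remaining mass on the hub. The vector $g=y+\theta BDv=\theta\max(c,BDv)$ satisfies $g\ge\theta c$ and $\|g\|\le\|g\|_1\le\theta$.

We apply (9) to $z=e_a-x$. We have $Q\preceq\mathrm{Id}-\theta E+\theta^2E^2$ and $\|\mathrm{Id}-Q\|\le2\theta$. For $a\in I$, the right side of (9) is therefore
$$\begin{aligned}&\theta v^\top Dv+Q_{aa}-2g_a+2e_a^\top(\mathrm{Id}-Q)g+g^\top Qg\\ &\quad\le\theta v^\top Dv+\big(1-\theta(1-2c_a)+4\theta^2\big)-2\theta c_a+4\theta^2+\theta^2\\ &\quad=1-\theta+\theta v^\top Dv+9\theta^2 .\end{aligned}$$
For $a\in J\cup\{o\}$ it is at most $4\theta^2+\theta$, which is smaller. Using $\rho\le(1+\rho^2)/2$ and (7), we conclude that $\Psi(x)\le1-\theta/2+\theta\Phi_s(v)+5\theta^2$. ∎

### 2.4 Proof of Theorem 1

We have $\varepsilon\le r^2$, $15r\le30\theta^2$ and $\sqrt{3r}\le3\theta$. If $\omega$ is $\varepsilon$-optimal, Lemmas 2 and 3 give the bound on $\omega_\star$ and
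$$\theta\Phi_s(v)-\theta^2\le\theta\Phi_s^*+6\theta^2+30\theta^2 .$$
This is the first claim. By the same lemmas, $(1-8\hat f)/(2r)$ is within $36\theta^2$ of $1-\theta/2+\theta\Phi_s^*$, which gives the second. ∎

## 3 Limits of Arm Allocation Algorithms

### 3.1 Reduction from Linear Programming

Consider a system $Az\ge b$ of $m_0$ inequalities in $n_0$ unknowns, with integer entries bounded in absolute value by an integer $U\ge1$. Let $N$ be $m_0+n_0$ plus the number of nonzero entries of $A$, and write $\mathrm{viol}(z)=\sum_i(b_i-A_iz)_+$. A linear objective reduces to this form by bisection.

**Theorem 4.** *Let $1/\xi$ be a positive integer. In $O(N)$ operations on numbers of $O(\log(NU/\xi))$ bits, one can build a spectral bandit with $O(m_0+n_0)$ arms, $O(N)$ edges and $R=S_G(\mu)$, together with an accuracy $\varepsilon\ge(\xi/(NU))^{O(1)}$, such that:*

1. *If the system has a solution of norm at most $U$, every $\varepsilon$-optimal allocation yields, in $O(N)$ operations, a vector $z$ with $\mathrm{viol}(z)\le\xi$.*
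2. *Every $\varepsilon$-estimate distinguishes that case from the case where $\mathrm{viol}(z)\ge\xi$ for all $z$.*

**Remark.** An allocation algorithm running in time $\tilde O((\#\text{edges})^a)$, with $a\ge1$, thus solves linear programs in time $\tilde O(N^a)$. One running in time $\tilde O(K^a)$, with $a\ge2$, solves them in time $\tilde O((m_0+n_0)^a)$. For comparison, dense linear programs are solved in about matrix multiplication time [Cohen et al., 2021]. Even for sparse linear equations, the best general bound we know is quadratic [Kelner, 2026].

*Proof.* We remove negative coefficients by the usual device of complementary variables. Let $W=2U^2/\xi$ and $h=Wm_0U$. Use $2n_0$ variables $v_j^\pm=t_j\pm z_j$, and set
$$\begin{aligned}F(v)={}&\frac12\|v\|^2+h\sum_j(2h-v_j^+-v_j^-)_+\\&+W\sum_i\Big(b_i+h\sum_j|A_{ij}|-\sum_j\big[(A_{ij})_+v_j^++(-A_{ij})_+v_j^-\big]\Big)_+ .\end{aligned}$$
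In the variables $t$ and $z$, this reads
$$F=\|t\|^2+\|z\|^2+2h\sum_j(h-t_j)_++W\sum_i\Big(b_i-A_iz-\sum_j|A_{ij}|(t_j-h)\Big)_+ .$$
We have $t_j^2+2h(h-t_j)_+\ge h^2+2h(t_j-h)_+$. The last term of $F$ is at least $W\,\mathrm{viol}(z)-h\sum_j(t_j-h)_+$. Therefore
$$F(v)\ge n_0h^2+\|z\|^2+W\,\mathrm{viol}(z),$$
with equality when every $t_j=h$.

In the feasible case, $\min F\le n_0h^2+U^2$, so any $v$ with $F(v)\le\min F+U^2/3$ gives $\mathrm{viol}(z)\le\xi$. In the other case, $\min F\ge n_0h^2+2U^2$. Accuracy $U^2/3$ on $F$ thus suffices for both claims.

It remains to put $F$ in the form (3). Write $F(v)=\frac12\|v\|^2+\sum_{i=1}^m(c_i'-P_iv)_+$, where $P\ge0$ and zero hinges are added to ensure $m\ge4$. Let $\Lambda$ be $m$ times the largest row sum of $P$. Then $\zeta\Lambda^{-2}F(\Lambda v)=\Phi_1(v)$ for
$$B=mP/\Lambda,\qquad D=\zeta\,\mathrm{Id},\qquad c=\zeta mc'/\Lambda^2 .$$
Condition (2) holds for some $\zeta$ whose inverse is an integer polynomial in $NU/\xi$. Apply Theorem 1 with $s=1$ and $\theta=\zeta U^2/(111\Lambda^2)$. ∎

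### 3.2 Quadratic Lower Bound on Sparse Graphs

On a graph with $O(K)$ edges, solving one Laplacian system per challenger takes time $\tilde O(K^2)$. We show that no method for computing $T_R^*(\mu)$ is polynomially faster than this single sweep.

We use the *$k$-Cycle Hypothesis* [Ancona et al., 2019]: for every $\alpha>0$ there is a $k$ such that no algorithm detects a directed $k$-cycle in a graph with $M$ edges in time $O(M^{2-\alpha})$. Reading short cycles from matrix inverses is an idea used for triangles by Musco et al. [2018] and Dwaraknath et al. [2023].

**Theorem 5.** *Under the $k$-Cycle Hypothesis, there is no $\alpha>0$ for which $\varepsilon$-estimates can be computed in time $\tilde O(K^{2-\alpha})$ on graphs with $O(K)$ edges. This holds even for $\mu=(1,0,\dots,0)$.*

*Proof.* Fix $k\ge3$. By colour coding [Alon et al., 1995], at a logarithmic cost we may assume that the directed graph has $k$ layers and that every edge goes from a layer to the next one modulo $k$. By removing or adding isolated vertices, assume that it has $n=\Theta(M)$ vertices, with $n\ge3$.

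Let $W$ be the undirected adjacency matrix. Call the edges between layers $k$ and 1 *marked*, and obtain $W^-$ by changing their signs. Put
$$\gamma=\frac1{64n^{k+2}},\qquad X=(\mathrm{Id}-\gamma W)^{-1},\qquad X^-=(\mathrm{Id}-\gamma W^-)^{-1}.$$

We build two graphs, each from two copies of the undirected graph. In $H_0$ the copies are disjoint. In $H_1$ the marked edges cross between the copies. In both, give each edge weight $2\gamma$, and add a hub that completes every other weighted degree to 2. Attach $\star$ to the hub with weight $R=r^2$, where $r=\gamma^{k+1}$.

Let $Y_i$ be the inverse of the Laplacian of $H_i$ with the hub's row and column deleted, extended by zeros at the hub. Then $\|Y_i\|\le1$, so (4) holds, and $\Psi(x)^2=\max_a(e_a-x)^\top Y_i(e_a-x)$. By the minimax theorem, the minimum $\Psi_i^*$ satisfies
$$(\Psi_i^*)^2=\max_q\min_x\sum_aq_a(e_a-x)^\top Y_i(e_a-x)=\max_q\Big[\sum_aq_a(Y_i)_{aa}-q^\top Y_iq\Big],$$
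where $q$ ranges over probability vectors on $V$.

By concavity and symmetry, we may take $q=p/2$ on each copy, with $p\ge0$ and $\|p\|_1\le1$. On vectors that agree on the two copies, both $Y_i$ act as $X/2$. On vectors that are opposite on the two copies, $Y_0$ acts as $X/2$ and $Y_1$ as $X^-/2$. Hence $(\Psi_i^*)^2=\max_pZ_i(p)$, where
$$Z_1(p)=\frac14\Big[\sum_ap_a(X_{aa}+X^-_{aa})-p^\top Xp\Big],\qquad Z_0(p)=Z_1(p)+\frac14\sum_ap_a(X_{aa}-X_{aa}^-).$$

The difference $X_{aa}-X^-_{aa}$ is the sum of $2\gamma^{\text{length}}$ over closed walks at $a$ that use marked edges an odd number of times. Such a walk winds around the layers, so its length is at least $k$. It has length $k$ exactly when it follows a directed $k$-cycle, forwards or backwards. If there is no $k$-cycle, then
$$(\Psi_0^*)^2-(\Psi_1^*)^2\le\frac12\sum_{l>k}(\gamma n)^l\le\frac{\gamma^k}{64n}.$$

Now suppose that a $k$-cycle passes through $a$, so that $X_{aa}-X^-_{aa}\ge4\gamma^k$. Both $X$ and $X^-$ are within $2\gamma n$ of the identity in norm. Thus $Z_1$ is within $2\gamma n$ of $Z(p)=\|p\|_1/2-\|p\|^2/4$. For the uniform probability vector $\bar p$, we have $Z(p)\le Z(\bar p)-\|p-\bar p\|^2/4$. A maximizer $p$ of $Z_1$ therefore satisfies $\|p-\bar p\|^2\le16\gamma n$, and so $p_a\ge1/(2n)$. Evaluating $Z_0$ at this $p$ gives
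$$(\Psi_0^*)^2-(\Psi_1^*)^2\ge\frac{\gamma^k}{2n}.$$

Take $\varepsilon=r^2$. Since $\Psi_i^*\le1$, Lemma 2 shows that two $\varepsilon$-estimates determine this difference within $90r<\gamma^k/(8n)$, which separates the two cases. The bandits have $K=2n+2$ arms and $O(K)$ edges. For fixed $k$, all numbers have $O(\log K)$ bits. A running time $\tilde O(K^{2-\alpha})$ with $\alpha<1$ would thus detect $k$-cycles in time $O(M^{2-\alpha/2})$ for every $k$. ∎

## 4 Effect of the Smoothness Parameter

Kocák and Garivier illustrate the role of $R$ on three arms. With more arms, the dependence of the allocation on $R$ can be as complicated as any Boolean function. We identify an integer $0\le u<2^k$ with its $k$ binary digits.

**Theorem 6.** *Let $C$ be a circuit with $k\ge0$ inputs and $g\ge1$ binary NOR gates, with constant inputs allowed. In polynomial time one can build a spectral bandit with $O(k+g)$ arms and edges, and choose an arm $n$, such that the following holds. For $0\le u<2^k$, let*
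$$s_u=1-(2u+1)2^{-k-8},\qquad R_u=S_G(\mu)/s_u^2 .$$
*Every optimal allocation for $R_u$ has $\omega_n\ge0.49$ if $C(u)=1$, and $\omega_n\le0.01$ if $C(u)=0$.*

**Remark.** These swings are almost the largest possible, because no optimal allocation gives an arm more than $1/2$. Indeed, (6) holds on every graph and with any arm singled out in place of $\star$. Replacing a share $\beta>1/2$ by $1/2$ strictly increases both of its coefficients.

**Corollary 7.**

1. *Computing a vector within $0.2$ of an optimal allocation in the maximum norm is P-hard under NC reductions.*
2. *There are sparse spectral bandits with $K$ arms in which the optimal share of one arm passes from at most $0.01$ to at least $0.49$ and back $2^{\Omega(K)}$ times as $R$ increases from $S_G(\mu)$ to $1.02\,S_G(\mu)$.*

Unless $\mathrm{NC}=\mathrm P$, the first claim excludes any approximation of the optimal proportions by polylogarithmically many rounds of NC operations. Such operations include bisection steps on an explicit scalar equation and solutions of linear systems. The second claim shows, unconditionally, that following the optimal allocation along $R$ can take exponentially many steps, even at accuracy $0.2$.

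### 4.1 Proof of Theorem 6

We write the circuit as a rectifier network, and the network as the approximate minimizer of an energy with geometrically decreasing weights. The latter device is familiar from energy-based neural networks [Xie and Seung, 2003].

**The network.** Let $s=s_u$ and $\Lambda=2^{k+7}$. Put $h_1=h_n=1$, and $h_l=2$ for $1<l<n$. Node $z_l$ is the projection of an affine function $\ell_l(z_1,\dots,z_{l-1})$ onto $[0,sh_l]$. For $1<l<n$ this function will have value at most 1, so the projection is its positive part.

Start with $\ell_1=1$, so that $z_1=s$. The next node is $\pi=(128-128z_1)_+=(2u+1)/2^{k+1}$. Repeat the following five nodes $k$ times:
$$\bar\pi=(1-\pi)_+,\qquad z'=(1-2\bar\pi)_+,\qquad z''=(1-2^kz')_+,$$
$$\text{digit}=(1-z'')_+,\qquad \pi_{\rm new}=(2-2\bar\pi-\text{digit})_+ .$$
At each repetition $|2\pi-1|\ge2^{-k}$. Hence the digit equals $\mathbb 1\{\pi>1/2\}$, and $\pi_{\rm new}$ is the fractional part of $2\pi$. This extracts the digits of $u$.

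A NOR gate with inputs $z_i,z_j$ is the node $(1-z_i-z_j)_+$. End with the node $z_{n-1}=1-C(u)$ and with $\ell_n=1-z_{n-1}$, so that $z_n=sC(u)$.

There are $n=O(k+g)$ nodes. Each $\ell_l$ is a constant of absolute value at most $\Lambda$, minus a nonnegative combination of at most two earlier nodes whose coefficients sum to at most $\Lambda$. The functions $\ell_l$ do not depend on $u$.

**The energy.** Let $\sigma=\Lambda^{-n-2}$, and let $\tilde z$ minimize
$$F(t)=\sum_{l=1}^n\sigma^l\Big[\frac12t_l^2+sh_l\big(\ell_l(t)-t_l\big)_+\Big].$$
Fix all coordinates of $\tilde z$ except the $l$-th. The $l$-th bracket is 1-strongly convex in $t_l$, and it is minimized at the projection of $\ell_l(\tilde z)$ onto $[0,sh_l]$. After division by $\sigma^l$, the remaining terms are Lipschitz in $t_l$ with constant $2\Lambda\sum_{i\ge1}\sigma^i\le4\Lambda\sigma$. So $\tilde z_l$ is within $8\Lambda\sigma$ of that projection.

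The errors $\eta_l=\max_{i\le l}|\tilde z_i-z_i|$ therefore satisfy $\eta_l\le\Lambda\eta_{l-1}+8\Lambda\sigma$, with $\eta_0=0$. Consequently,
$$|\tilde z_n-sC(u)|\le16\Lambda^n\sigma<0.001 .\tag{11}$$

**The bandit.** Let $m=400n$. Split hinge $l$ into $m_l$ equal parts, where $m_l=1$ for $l<n$ and $m_n=m-n+1$. Set $v_l=a_lt_l$, where $a_l=1/(4m)$ for $l<n$ and $a_n=0.995$. With $\zeta=(4m)^{-3}$, the function $\zeta F$ takes the form (3) with $d_l=\zeta\sigma^l/a_l^2$, and (2) holds.

We check the row sums of $B$. A row coming from hinge $l$ has entry $(m/m_l)h_la_l\le0.998$ in column $l$. If node $j<l$ has coefficient $-\chi$ in $\ell_l$, the entry in column $j$ is $(m/m_l)h_l\chi\sigma^{l-j}a_j\ge0$. These further entries sum to at most $\Lambda\sigma/2<0.001$. Thus all row sums are below 1, and $B$ has $O(n)$ nonzero entries.

Apply Theorem 1 with $\theta=10^{-8}\zeta\sigma^n$. For an optimal allocation, strong convexity of $\Phi_s$ gives
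$$\tfrac12\zeta\sigma^n(v_n/a_n-\tilde z_n)^2\le37\theta .$$
With (11), this shows that $|v_n/a_n-sC(u)|<0.002$. Finally, $\omega_n=(1-\omega_\star)v_n$, $|\omega_\star-1/2|\le3\theta$ and $s\ge127/128$. Hence $\omega_n\ge0.49$ if $C(u)=1$, and $\omega_n\le0.01$ if $C(u)=0$. All numbers in the construction have polynomially many bits. ∎

### 4.2 Proof of Corollary 7

For the first claim, take $k=0$. Evaluating a NOR circuit with constant inputs is P-complete [Greenlaw et al., 1995]. Every number in our bandit is given directly by sums, products and quotients of polynomially long integers, so the construction is in NC. Comparing the approximate share of arm $n$ with $1/4$ evaluates the circuit.

For the second claim, let $C(u)$ be the last digit of $u$. Then $K=O(k)$, and the $2^k$ values $R_u$ increase with $u$. They lie between $S_G(\mu)$ and $(128/127)^2S_G(\mu)<1.02\,S_G(\mu)$, and $C(u)$ alternates along them. ∎
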